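\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs,hyperref}

\newcommand{\inner}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\stackrel{\scriptscriptstyle\rm def}{=}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Var}{Var}

\newtheorem{mtheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Markovian iterations in Hilbert space]{A spectral gap criterion for Markovian iterations in Hilbert space and applications to feasibility problems}
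\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which Markov chains can replace independent sampling in the stochastic feasibility problem on an infinite-dimensional Hilbert space. For an irreducible stationary chain on a general state space, the random iteration of every uniformly averaged family of maps with a common fixed point converges weakly, almost surely, if and only if the chain has positive conductance. For aperiodic chains this means an $L^2$ spectral gap, and geometric ergodicity is not enough. The same criterion is exact for the randomized proximal point algorithm and for constant-step stochastic gradient descent with a common minimizer. For the randomized projection algorithm, the exact criterion is positive conductance of the jump chain.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{convex feasibility} problem asks for a common point of a family $\{C_i,i\in I\}$ of closed convex subsets of a Hilbert space $H$. In problems such as integral equations of the first kind, both the dimension of $H$ and the number of constraints are infinite. Following Butnariu and Fl\aa m \cite{BF}, one then puts a probability $\nu$ on $I$ and looks for a point lying in $\nu$-almost every $C_i$. The basic method projects the current point onto one randomly chosen set at a time.

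This method is a special case of the random iteration
\begin{equation}\label{eq:iter}
X_{n+1}=f_{\xi_n}(X_n),
\end{equation}
where each $\xi_n$ has law $\nu$ and the goal is a point fixed by $\nu$-almost every $f_i$. Other special cases are the randomized proximal point algorithm and stochastic gradient descent for functions with a common minimizer.

Suppose that such a point exists. For i.i.d.\ indices, Hermer, Luke and Sturm \cite{HLS} proved almost sure convergence for paracontractions of compact or Euclidean spaces, and almost sure weak convergence for averaged maps of a separable Hilbert space; see also \cite{CP,CM}. In distributed computation \cite{JRJ}, or when $\nu$ is sampled by Markov chain Monte Carlo, the indices form a Markov chain instead. Matias and Machado \cite{MM} showed that independence is irrelevant when closed balls are compact: every ergodic stationary sequence $(\xi_n)$ works. Their theorem leaves out the Hilbert space case. The results on nonexpansive maps with Markovian noise in \cite{BZ,KFSH} concern other schemes, with finitely many states and in finite dimension. In Hilbert space, convergence is known for projections onto linear subspaces under various recurrence conditions on the order; see \cite{MCB,EM}.

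In this paper we settle the Hilbert space case for irreducible Markov chains. We show that \eqref{eq:iter} converges weakly, almost surely, for all consistent uniformly averaged families \emph{if and only if}
\begin{equation}\label{eq:cond}
\Phi\eqdef\inf_{0<\nu(A)\le 1/2}\PP(\xi_1\notin A\mid \xi_0\in A)>0;
\end{equation}
see Theorem \ref{th:main}. The number $\Phi$ is the \emph{conductance} of the chain. We assume neither reversibility nor aperiodicity, and the state space may be uncountable. Conductance is normally used to estimate the speed of an algorithm, whereas here it decides whether the algorithm converges at all. In particular, the theorem of \cite{MM} fails in Hilbert space even for weak convergence, for projections onto convex cones, and for a geometrically ergodic chain.

As applications, we characterize the chains for which the randomized projection algorithm always converges (Section \ref{sbs:convex}), and those for which the proximal point and stochastic gradient algorithms do (Section \ref{sbs:prox}).

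We close with some comments on the proofs. The argument of \cite{HLS} rests on the independence of $X_n$ and $\xi_n$, and that of \cite{MM} on the compactness of a space of random measures. Neither is available here. For sufficiency, we prove a maximal inequality that bounds the distance between the random orbit and an orbit of the mean map, over all times, by the sum of the squared steps. The corrector we use is the classical one of martingale approximation \cite{Gordin,BMP}.

For necessity, an arbitrary chain with $\Phi=0$ is given and the maps must be adapted to it. A set of small conductance is not directly useful, because most visits to it may be short. We extract from it a rare set that, once entered for the first time, is very likely to be visited many times during the same excursion. These visits are used to move the orbit from one basis vector to the next, through a detour in a fixed infeasible direction. Turning an orbit slowly, with little loss of norm, is an idea from the examples of Baillon \cite{Baillon}, G\"uler \cite{Guler} and Hundal \cite{Hundal}, and a link between alternating projections and proximal steps appears in \cite{BMR}. In those examples the orbit converges weakly and only norm convergence fails.

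\subsection*{Organization of the paper}
Section \ref{sc:main} contains the definitions and the main theorems, and Section \ref{sc:app} the applications and examples. The proofs are in Section \ref{sc:proofs}, which begins with the facts on Markov chains that we need.

\section{Main results}\label{sc:main}

\subsection{Stochastic feasibility problem in Hilbert space}
Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space, $I$ is a standard Borel space, and $(\xi_n)_{n\ge0}$ is a stationary sequence in $I$ with marginal law $\nu$. All subsets of $I$ that we consider are measurable.

A family of maps $f_i\colon H\to H$, $i\in I$, is \emph{admissible} if $(i,x)\mapsto f_i(x)$ is measurable, the set
$$
C\eqdef\{x\in H\colon f_i(x)=x\ \text{for $\nu$-almost every }i\}
$$
is non-empty, and there is $\kappa\in(0,1]$ such that, with $g_i\eqdef\Id-f_i$,
\begin{equation}\label{eq:av}
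\norm{f_i(x)-f_i(y)}^2+\kappa\norm{g_i(x)-g_i(y)}^2\le\norm{x-y}^2
\end{equation}
for all $i$, $x$ and $y$. Thus the maps are averaged with a common constant, as in \cite[Section 3.3]{HLS}. Projections onto closed convex sets satisfy \eqref{eq:av} with $\kappa=1$. So do resolvents of maximal monotone operators, among them the proximal map $\prox_\varphi=(\Id+\nabla\varphi)^{-1}$ of a differentiable convex function $\varphi$. The iteration \eqref{eq:iter} always starts from a constant $X_0=x_0$.

\subsection{Markovian noise}
Let $(\xi_n)$ be a stationary Markov chain with transition kernel $K$. It is \emph{irreducible} if, for every $i\in I$ and every $A$ with $\nu(A)>0$, we have $K^n(i,A)>0$ for some $n\ge1$. Every positive Harris recurrent chain has this property. Put
$$
Q(A)\eqdef\PP(\xi_0\in A,\ \xi_1\notin A).
$$
Stationarity gives $Q(A)=Q(I\setminus A)$. The conductance \eqref{eq:cond} is the infimum of $Q(A)/\nu(A)$ over the sets with $0<\nu(A)\le1/2$. If $\nu$ is a point mass, we set $\Phi=1$.

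\begin{mtheorem}\label{th:main}
Let $(\xi_n)$ be an irreducible stationary Markov chain.
\begin{enumerate}
\item[(i)] If $\Phi>0$, then for every admissible family and every $x_0\in H$, almost surely, $(X_n)$ converges weakly to a point of $C$.
\item[(ii)] If $\Phi=0$, then for every $\eps>0$ there are an admissible family and $x_0\in H$ such that, with probability at least $1-\eps$, $(X_n)$ does not converge weakly and has a weak cluster point outside $C$. The maps can be taken to be proximal maps of convex functions with $1$-Lipschitz gradients.
\end{enumerate}
\end{mtheorem}

\begin{remark}
For an aperiodic irreducible chain, $\Phi>0$ holds exactly when $K$ has spectral radius less than $1$ on the mean-zero functions of $L^2(\nu)$; see Lemma \ref{lm:gap} and the comment after it. If the chain is also reversible, this is equivalent to geometric ergodicity \cite{RR,KM}.
\end{remark}

\subsection{General stationary noise}
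Each half of Theorem \ref{th:main} comes from a result in which the Markov property plays no role.

Let $\mathscr F_k=\sigma(\xi_0,\dots,\xi_k)$. For $n\ge1$, let $\rho(n)$ be the least non-negative number such that
\begin{equation}\label{eq:rho}
\norm{\E[h(\xi_{k+n})\mid\mathscr F_k]}_{L^2}\le\rho(n)\norm{h}_{L^2(\nu)}
\end{equation}
for all $k\ge0$ and all real $h\in L^2(\nu)$ with mean zero. Expanding in an orthonormal basis shows that \eqref{eq:rho} also holds for $H$-valued $h$. Let $\beta(n)$ be the supremum over $k$ of the total variation distance between the joint law of $(\xi_j)_{j\le k}$ and $(\xi_j)_{j\ge k+n}$ and the product of their laws. Here $\norm{\mu-\mu'}_{TV}=\sup_A|\mu(A)-\mu'(A)|$.

\begin{mtheorem}\label{th:mix}
Assume that $\sum_n\rho(n)<\infty$ and $\beta(n)\to0$. Then, for every admissible family and every $x_0\in H$, almost surely, $(X_n)$ converges weakly to a point of $C$.
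\end{mtheorem}

The obstruction to convergence is the following.

\begin{definition}\label{df:trap}
Let $(\xi_n)$ be ergodic, $\eps>0$ and $L\in\N$. An \emph{$(\eps,L)$-trap} is a pair of sets $Z\subset A\subset I$ with $\nu(Z)>0$ and $\nu(A)\le\eps$ such that, with probability at least $1-\eps$, the sequence stays in $A$ from its first visit to $Z$ until its $L$-th visit to $Z$. The sequence \emph{has traps} if it has an $(\eps,L)$-trap for all $\eps$ and $L$.
\end{definition}

\begin{mtheorem}\label{th:trap}
If an ergodic stationary sequence has traps, then the conclusion of Theorem \ref{th:main}(ii) holds. If moreover $\PP(\xi_0=\xi_1)=0$, the maps can instead be taken to be projections onto closed convex cones.
\end{mtheorem}

\begin{remark}
Theorem 2 of \cite{MM} concerns $\xi_n=\theta^n$, where $\theta$ is an ergodic transformation of $(I,\nu)$. Its Hilbert space analogue fails over \emph{every} such system with $\nu$ non-atomic. Indeed, take $W$ with $0<\nu(W)\le\eps/L$ and put $Z=A=\bigcup_{0\le j<L}\theta^{-j}W$. An orbit that first enters $Z$ at a time $n\ge1$ is in $W$ at time $n+L-1$, so it stays in $Z$ for $L$ consecutive steps. Hence $(Z,A)$ is an $(\eps,L)$-trap. We do not classify the other Markov chains that are ergodic without being irreducible.
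\end{remark}

\section{Applications}\label{sc:app}

In this section $(\xi_n)$ is an irreducible stationary Markov chain and $\nu$ is not a point mass. A family of sets, operators or functions is called measurable if the associated maps $f_i(x)$ are measurable in $(i,x)$.

\subsection{Convex feasibility problem}\label{sbs:convex}
Let $\{C_i,i\in I\}$ be a measurable family of non-empty closed convex sets, and let $C^*$ be the set of points that belong to $\nu$-almost every $C_i$. The randomized projection algorithm is
\begin{equation}\label{eq:proj}
X_{n+1}=P_{C_{\xi_n}}(X_n).
\end{equation}
Since projections are idempotent, the time that the chain spends waiting at a state has no effect. We therefore consider the \emph{jump chain}, whose kernel is
$$
\hat K(i,A)\eqdef\frac{K(i,A\setminus\{i\})}{q(i)},\qquad q(i)\eqdef1-K(i,\{i\}).
$$
Our assumptions give $q>0$ everywhere. The jump chain is irreducible, with invariant probability $d\hat\nu=q\,d\nu/\int q\,d\nu$. Denote its conductance by $\hat\Phi$.

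\begin{mtheorem}\label{th:proj}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\hat\Phi>0$.
\item[(b)] For every measurable family with $C^*\ne\emptyset$ and every $x_0$, the sequence \eqref{eq:proj} converges weakly almost surely.
\end{enumerate}
When they hold, the limit belongs to $C^*$ almost surely.
\end{mtheorem}

The flow of the jump chain out of a set $A$ is $Q(A)/\int q\,d\nu$. Hence $\hat\Phi>0$ is equivalent to $\Phi>0$ whenever $\inf q>0$. This is the case in the next two examples.

\begin{example}
Divide the constraints into batches, the $k$-th batch having $k$ elements. Choose the $k$-th batch with probability $2^{-k}$, sweep through it, and repeat independently. This is a Markov chain on $\{(k,j)\colon1\le j\le k\}$ with $\nu(k,j)=2^{-k-1}$. It is aperiodic and its return time to $(1,1)$ has an exponential tail, so it is geometrically ergodic. However, the $k$-th batch $A$ satisfies $Q(A)\le\nu(A)/k$. Thus $\Phi=0$, and there is a consistent convex feasibility problem on which this sampling rule fails to converge weakly with positive probability.
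\end{example}

\begin{example}
Let $I=\{0,1,\dots\}$ and let $\nu(i)$ be proportional to $\exp(-i^a)$, where $a>0$. Consider the Metropolis chain
$$
K(i+1,i)=\frac12,\qquad K(i,i+1)=\frac{\nu(i+1)}{2\nu(i)},
$$
with the remaining mass on the diagonal. If $\min A=k\ge1$, then $Q(A)\ge\nu(k)/2$, with equality for $A=[k,\infty)$. It follows that $\Phi>0$ exactly when $\nu([k,\infty))/\nu(k)$ is bounded. Therefore \eqref{eq:proj} solves every consistent problem if and only if $a\ge1$. None of these chains is uniformly ergodic.
\end{example}

\subsection{Randomized proximal point and gradient algorithms}\label{sbs:prox}
For a maximal monotone operator $T$ on $H$, write $J_{\lambda T}=(\Id+\lambda T)^{-1}$. Resolvents need not be idempotent, and the criterion involves the chain itself.

\begin{mtheorem}\label{th:prox}
For each $\lambda>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Phi>0$.
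\item[(b)] For every measurable family of maximal monotone operators $T_i$ with an almost surely common zero, and every $x_0$, the iteration $X_{n+1}=J_{\lambda T_{\xi_n}}(X_n)$ converges weakly to such a zero almost surely.
\item[(c)] For every measurable family of convex functions $\ell_i$ with $(1/\lambda)$-Lipschitz gradients and an almost surely common minimizer, and every $x_0$, the iteration $X_{n+1}=X_n-\lambda\nabla\ell_{\xi_n}(X_n)$ converges weakly to such a minimizer almost surely.
\end{enumerate}
\end{mtheorem}

When $\Phi>0$, Theorem \ref{th:main} also covers the relaxed algorithms of \cite{MM}, because the maps $\Id+\alpha(J_{\lambda T_i}-\Id)$ with a fixed $\alpha\in(0,2)$ satisfy \eqref{eq:av}.

\section{Proofs}\label{sc:proofs}

\subsection{Preliminaries on Markov chains}\label{sbs:prel}
An irreducible stationary chain is ergodic and has the following standard properties.
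\begin{enumerate}
\item[(M1)] \emph{Minorization} \cite[Theorem 5.2.1]{MT}. There are $S_0$ with $\nu(S_0)>0$, $m_0\ge1$ and $a_0>0$ such that $K^{m_0}(i,\cdot)\ge a_0\,\nu(\cdot\cap S_0)$ for all $i\in S_0$.
\item[(M2)] \emph{Cyclic classes} \cite[Theorems 5.4.4 and 13.3.4]{MT}. There are $d\ge1$ and disjoint sets $I_r$, $r\in\mathbb Z/d\mathbb Z$, each of measure $1/d$, such that $K(i,I_{r+1})=1$ for $i\in I_r$. With $\nu_r=\nu(\cdot\mid I_r)$, we have $\norm{K^{nd}(i,\cdot)-\nu_r}_{TV}\to0$ for $\nu$-almost every $i\in I_r$.
\item[(M3)] \emph{Cheeger's inequality} \cite{LS}. Every real $u\in L^2(\nu)$ satisfies
$$
\E\big(u(\xi_1)-u(\xi_0)\big)^2\ge\tfrac14\Phi^2\Var_\nu(u).
$$
Reversibility is not needed, since neither side changes when $K$ is replaced by $(K+K^*)/2$.
\item[(M4)] \emph{Kac's formula.} Let $\nu(S)>0$, let $R=\min\{n\ge1\colon\xi_n\in S\}$, and let $\theta$ be the shift. Every measurable function $Y\ge0$ of the path satisfies
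$$
\E Y=\E\Big[1_S(\xi_0)\sum_{n=0}^{R-1}Y\circ\theta^n\Big].
$$
\end{enumerate}

Let $\mathscr L$ be the space of complex $u\in L^2(\nu)$ whose integral over each $I_r$ is zero. It is invariant under the contraction $Ku(i)=\int u(j)\,K(i,dj)$. The next lemma is probably known, and we include a proof.

\begin{lemma}\label{lm:gap}
If $\Phi>0$, then $K|_{\mathscr L}$ has spectral radius less than $1$.
\end{lemma}

\begin{proof}
Otherwise the boundary of the spectrum contains some $z$ with $|z|=1$. Then there are unit vectors $u_k\in\mathscr L$ with $Ku_k-zu_k\to0$, and
$$
\E|u_k(\xi_1)-zu_k(\xi_0)|^2=2-2\,\mathrm{Re}\inner{Ku_k}{zu_k}\to0.
$$
By (M3), $\Var_\nu|u_k|\to0$, so $|u_k|\to1$ in $L^2(\nu)$. Hence there are functions $v_k$ of modulus one with $\norm{u_k-v_k}_{L^2}\to0$.

Let $\Pi$ be the orthogonal projection onto $\mathscr L^\perp$. By (M2) and dominated convergence, there is $n$ such that $\norm{(K^{nd}-\Pi)v}_{L^2}\le1/2$ whenever $|v|\le1$. As $\Pi u_k=0$, this gives $\limsup_k\norm{K^{nd}u_k}_{L^2}\le1/2$. This contradicts $K^{nd}u_k-z^{nd}u_k\to0$.
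\end{proof}

For $d=1$ the converse also holds, because
$$
nQ(A)\ge\PP(\xi_0\in A,\xi_n\notin A)\ge\big(1-\norm{K^n|_{\mathscr L}}\big)\,\nu(A)\,\nu(I\setminus A).
$$

\subsection{A maximal inequality}
Fix an admissible family and a point $c\in C$. After replacing a $\nu$-null set of the maps by the identity, we may assume that every $f_i$ fixes $c$. For $\omega=(\omega_n)_{n\ge0}$ with $\omega_n\in I$, write
$$
f^n_\omega=f_{\omega_{n-1}}\circ\dots\circ f_{\omega_0},\qquad
\mathcal E(\omega,x)\eqdef\sum_{n\ge0}\norm{f_\omega^{n+1}(x)-f^n_\omega(x)}^2 .
$$
By \eqref{eq:av}, the sequence $\norm{f^n_\omega(x)-c}$ is non-increasing and
\begin{equation}\label{eq:energy}
\kappa\,\mathcal E(\omega,x)\le\norm{x-c}^2-\lim_n\norm{f^n_\omega(x)-c}^2 .
\end{equation}

The \emph{mean map} $\bar f(x)=\int f_i(x)\,d\nu(i)$ satisfies \eqref{eq:av}, by Jensen's inequality. Likewise,
$$
\norm{\bar f(x)-c}^2+\kappa\int\norm{g_i(x)}^2d\nu(i)\le\norm{x-c}^2,
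$$
so the fixed point set of $\bar f$ is $C$. Every orbit of an averaged map with a fixed point converges weakly to a fixed point \cite[Section 5.2]{BC}. Thus $\bar f^n(x)$ converges weakly to a point of $C$ for every $x$.

\begin{proposition}\label{pr:max}
Assume that $\tau\eqdef1+\sum_{n\ge1}\rho(n)$ is finite, and put $\Gamma=810\,\tau^4/\kappa^2$. Then, for all $x\in H$ and $\delta>0$,
$$
\PP\Big(\sup_n\norm{f^n_\xi(x)-\bar f^n(x)}>\delta\Big)\le\frac{\Gamma}{\delta^2}\,\E\,\mathcal E(\xi,x).
$$
\end{proposition}

\begin{proof}
Let $X_n=f^n_\xi(x)$, $z_n=\bar f^n(x)$ and $D_n=X_n-z_n$, and put
$$
a_n=g_{\xi_n}(X_n),\qquad b_n=g_{\xi_n}(z_n),\qquad\bar b_n=\E b_n.
$$
These vectors are bounded, and $D_n$ is $\mathscr F_{n-1}$-measurable, where $\mathscr F_{-1}$ is trivial. We have $D_0=0$ and $D_{n+1}=D_n-(a_n-\bar b_n)$. Expanding \eqref{eq:av} gives $2\inner{D_n}{a_n-b_n}\ge(1+\kappa)\norm{a_n-b_n}^2$. Therefore
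\begin{equation}\label{eq:step}
\norm{D_{n+1}}^2-\norm{D_n}^2\le\norm{a_n-\bar b_n}^2-(1+\kappa)\norm{a_n-b_n}^2-2\inner{D_n}{b_n-\bar b_n}.
\end{equation}

Fix $N$, and define $s,r\ge0$ by
$$
s^2=\sum_{n<N}\E\norm{a_n}^2\le\E\,\mathcal E(\xi,x),\qquad r^2=\sum_{n<N}\E\norm{b_n}^2.
$$
By the triangle inequality,
\begin{equation}\label{eq:tri}
\sum_{n<N}\E\norm{a_n-\bar b_n}^2\le(r+s)^2,\qquad\sum_{n<N}\E\norm{a_n-b_n}^2\ge(r-s)^2.
\end{equation}
To control the last term of \eqref{eq:step}, consider the corrector
$$
U_n=\sum_{n\le j<N}\E[b_j-\bar b_j\mid\mathscr F_{n-1}],\qquad0\le n\le N.
$$
Then $U_0=U_N=0$ and $\E U_n=0$. Since $z_j$ is deterministic, \eqref{eq:rho} gives $\norm{U_n}_{L^2}\le\sum_{n\le j<N}\rho(j-n+1)\norm{b_j}_{L^2}$. Young's convolution inequality then yields
\begin{equation}\label{eq:U}
\sum_{n\le N}\E\norm{U_n}^2\le\tau^2r^2 .
\end{equation}
Let $V_n=\norm{D_n}^2-2\inner{D_n}{U_n}$. From \eqref{eq:step}, for $n<N$,
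\begin{equation}\label{eq:V}
\begin{split}
V_{n+1}-V_n\le{}&\norm{a_n-\bar b_n}^2-(1+\kappa)\norm{a_n-b_n}^2+2\inner{a_n-\bar b_n}{U_{n+1}}\\
&-2\inner{D_n}{b_n-\bar b_n+U_{n+1}-U_n}.
\end{split}
\end{equation}
By the definition of $U_n$, the last term has conditional mean zero given $\mathscr F_{n-1}$.

We use \eqref{eq:V} twice. First, sum it over $n<N$ and take expectations. We have $V_0=0$, $V_N\ge0$ and $\E\inner{\bar b_n}{U_{n+1}}=0$. So \eqref{eq:tri} and \eqref{eq:U} give
$$
0\le(r+s)^2-(1+\kappa)(r-s)^2+2\tau rs\le-\kappa r^2+8\tau rs.
$$
Hence $r\le8\tau s/\kappa$, and $r+s\le9\tau s/\kappa$.

Second, let $\sigma$ be the first $n\le N$ with $\norm{D_n}>\delta$, and let $\sigma=N$ if there is none. Then $\{\sigma>n\}\in\mathscr F_{n-1}$. Summing \eqref{eq:V} over $n<\sigma$, we obtain
$$
\E V_\sigma\le(r+s)^2+2\tau r(r+s)\le3\tau(r+s)^2 .
$$
Since $\norm{D_\sigma}^2\le2V_\sigma+4\norm{U_\sigma}^2$, and $\E\norm{U_\sigma}^2\le\tau^2r^2$ by \eqref{eq:U}, it follows that
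$$
\delta^2\,\PP\Big(\max_{n\le N}\norm{D_n}>\delta\Big)\le\E\norm{D_\sigma}^2\le10\tau^2(r+s)^2\le\Gamma s^2 .
$$
Letting $N\to\infty$ completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{th:mix} and Theorem \ref{th:main}(i)}

\begin{proof}[Proof of Theorem \ref{th:mix}]
We apply Proposition \ref{pr:max} at a late time $n$, skipping $m$ indices so that the starting point is nearly independent of the noise. Let $\zeta=\zeta^{n,m}=(\xi_{n+m+j})_{j\ge0}$. Since the maps are nonexpansive,
\begin{equation}\label{eq:skip}
\sup_j\norm{X_{n+m+j}-f^j_\zeta(X_n)}\le\norm{X_{n+m}-X_n}.
\end{equation}
For fixed $m$, the right-hand side tends to $0$ as $n\to\infty$, because $\mathcal E(\xi,x_0)<\infty$. Let $\ell=\lim_n\norm{X_n-c}$. By \eqref{eq:skip}, $\lim_j\|f^j_\zeta(X_n)-c\|$ also tends to $\ell$ as $n\to\infty$. So \eqref{eq:energy} gives $\mathcal E(\zeta,X_n)\to0$. These variables are bounded by $B=\norm{x_0-c}^2/\kappa$, and hence $\E\,\mathcal E(\zeta,X_n)\to0$.

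Let $\xi'$ be an independent copy of $\xi$. The laws of $(\zeta,X_n)$ and $(\xi',X_n)$ are at total variation distance at most $\beta(m)$. Thus $\limsup_n\E\,\mathcal E(\xi',X_n)\le B\beta(m)$ for every $m$, that is, $\E\,\mathcal E(\xi',X_n)\to0$. Comparing the two laws again, and applying Proposition \ref{pr:max} to $\xi'$ conditionally on $X_n$, we get
$$
\PP\Big(\sup_j\norm{f^j_\zeta(X_n)-\bar f^j(X_n)}>\delta\Big)\le\beta(m)+\frac{\Gamma}{\delta^2}\,\E\,\mathcal E(\xi',X_n).
$$
Given $\delta>0$, choose $m$ large and then $n$ large. By \eqref{eq:skip} and the last inequality, with probability at least $1-\delta$,
$$
\sup_j\norm{X_{n+m+j}-\bar f^j(X_n)}\le2\delta .
$$
On this event, all weak cluster points of the orbit lie within $2\delta$ of a single point of $C$, namely the weak limit of $(\bar f^j(X_n))_j$.

Take $\delta=2^{-k}$ and apply the Borel--Cantelli lemma. Almost surely, the bounded sequence $(X_n)$ has exactly one weak cluster point, and this point belongs to the closed set $C$.
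\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Let $d$ be as in (M2). It suffices to argue conditionally on $\xi_0\in I_r$, for each $r$. The blocks $\eta_n=(\xi_{nd},\dots,\xi_{nd+d-1})$ then form a stationary sequence in $I^d$.

If $h(\eta_0)$ is square integrable with mean zero, then the function equal to $\E[h(\eta_0)\mid\xi_0=i]$ on $I_r$ and to zero elsewhere belongs to $\mathscr L$. By the Markov property, the coefficients of the sequence $(\eta_n)$ therefore satisfy, for $n\ge2$,
$$
\rho(n)\le\big\|K^{(n-1)d}|_{\mathscr L}\big\|,\qquad\beta(n)\le\int\big\|K^{(n-1)d}(i,\cdot)-\nu_r\big\|_{TV}\,d\nu_r(i).
$$
Lemma \ref{lm:gap} and (M2) show that $(\eta_n)$ satisfies the hypotheses of Theorem \ref{th:mix}.

By the Cauchy--Schwarz inequality, the compositions $f_{i_{d-1}}\circ\dots\circ f_{i_0}$ satisfy \eqref{eq:av} with $\kappa/d$ in place of $\kappa$. If such a composition fixes $x$, then \eqref{eq:av} with $y=c$ shows that each factor fixes $x$. The coordinates of $\eta_0$ have laws $\nu_r,\dots,\nu_{r+d-1}$, whose average is $\nu$. So the compositions form an admissible family with the same set $C$. By Theorem \ref{th:mix}, $(X_{nd})$ converges weakly to a point of $C$ almost surely. Since $X_{n+1}-X_n\to0$, so does $(X_n)$.
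\end{proof}

\subsection{Chains of zero conductance}
The next proposition reduces Theorem \ref{th:main}(ii) to Theorem \ref{th:trap}. We write $\PP_i$ for the law of the chain started at $i$.

\begin{proposition}\label{pr:traps}
An irreducible stationary Markov chain with $\Phi=0$ has traps.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1/5)$ and $L\ge1$. We construct a $(5\eps,L)$-trap.

\smallskip
\emph{Step 1: a large set on which the chain mixes.} We claim that there are $S$ with $\nu(S)\ge1-\eps$, $m\ge1$ and $a>0$ such that
\begin{equation}\label{eq:minor}
\sum_{j=1}^mK^j(i,\cdot)\ge a\,\nu(\cdot\cap S)\qquad\text{for all }i\in S.
\end{equation}
Take $S_0,m_0,a_0$ from (M1) and let $G_l=K+\dots+K^l$. The measure $\int_{S_0}G_l(i,\cdot)\,d\nu(i)$ is at most $l\nu$, so it has a density $p_l$ with respect to $\nu$. These densities increase with $l$, and irreducibility gives $\sup_lp_l>0$ almost everywhere. It also gives $\sup_lG_l(i,S_0)>0$ for every $i$. Hence
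$$
S=\{i\colon G_l(i,S_0)\ge1/l,\ p_l(i)\ge1/l\}
$$
has measure at least $1-\eps$ when $l$ is large. For $i\in S$,
$$
l\,G_{2l+m_0}(i,\cdot)\ge G_lK^{m_0}G_l(i,\cdot)\ge a_0l^{-2}\nu(\cdot\cap S),
$$
which proves \eqref{eq:minor}. We now fix
$$
A=I\setminus S,\qquad\Lambda=\frac{m(m+1)}{a},\qquad\gamma=\frac{\eps}{2(1+2\Lambda/\eps)}.
$$

\smallskip
\emph{Step 2: a bottleneck inside $A$.} Let $0<\nu(W)\le1/2$, so that $\nu(S\setminus W)\ge1/4$. We have $\PP(\xi_0\in W,\xi_j\notin W)\le jQ(W)$. Evaluating \eqref{eq:minor} on $I\setminus W$ and integrating over $i\in W\cap S$, we obtain
$$
\nu(W\cap S)\le4m^2Q(W)/a.
$$
Also $Q(W\setminus S)\le Q(W)+\nu(W\cap S)$. Since $Q(W)/\nu(W)$ can be made arbitrarily small, we can choose $W$ so that $B_0=W\setminus S$ satisfies
\begin{equation}\label{eq:B0}
\nu(B_0)>0,\qquad Q(B_0)\le\frac{\gamma^2}{2L}\,\nu(B_0).
\end{equation}

\smallskip
\emph{Step 3: removing short visits.} Let $R$ be the return time to $S$, as in (M4). For $B\subset A$, put
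$$
N_B=\#\{0\le n<R\colon\xi_n\in B\},\qquad\capa(B)=\PP(\xi_0\in S,\ N_B>0).
$$
Thus $\capa(B)$ is the rate of the excursions from $S$ that meet $B$. Apply (M4) to the indicators of $\{\xi_0\in B\}$, $\{\xi_0\in B,\xi_1\notin B\}$ and $\{\xi_0\in B,N_B<L\}$. An excursion that meets $B$ must leave $B$, and only its last $L-1$ visits to $B$ contribute to the third indicator. Therefore $\capa(B)>0$ whenever $\nu(B)>0$, and
\begin{equation}\label{eq:cap}
\capa(B)\le Q(B),\qquad\PP(\xi_0\in B,\ N_B<L)\le L\capa(B).
\end{equation}

Define a decreasing sequence of sets by
$$
B_{j+1}=\{i\in B_j\colon\PP_i(N_{B_j}\ge L)\ge1-\gamma\}.
$$
By \eqref{eq:cap}, $\gamma\,\nu(B_j\setminus B_{j+1})\le L\capa(B_j)$. Suppose that
\begin{equation}\label{eq:drop}
\capa(B_{j+1})<(1-\gamma)\capa(B_j)
\end{equation}
for all $j<k$. Summing a geometric series and using \eqref{eq:cap} and \eqref{eq:B0}, we get
$$
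\nu(B_0\setminus B_k)\le L\gamma^{-2}\capa(B_0)\le\nu(B_0)/2.
$$
If \eqref{eq:drop} held for every $j$, the set $\bigcap_jB_j$ would have positive measure and zero capacity, which is impossible. Let $k$ be the first index at which \eqref{eq:drop} fails, and put $Z=B_k$. Then $\nu(Z)>0$. The strong Markov property at the first visit to $B_{k+1}$ gives
$$
\PP(\xi_0\in S,\ N_Z\ge L)\ge(1-\gamma)\capa(B_{k+1})\ge(1-2\gamma)\capa(Z).
$$
Equivalently,
\begin{equation}\label{eq:short}
\PP(\xi_0\in S,\ 0<N_Z<L)\le2\gamma\capa(Z).
\end{equation}

\smallskip
\emph{Step 4: the first visit.} Inequality \eqref{eq:short} describes a typical excursion that meets $Z$. To pass to the first one, we show that $\sigma=\min\{n\ge0\colon\xi_n\in Z\}$ is unlikely to be much larger than $1/\capa(Z)$.

Let $J=\{n<\sigma\colon\xi_n\in S\}$. Let $E_n$ be the event that, for some $1\le j\le m$, we have $\xi_{n+j}\in S$ and the excursion starting at time $n+j$ meets $Z$. The event $\{n\in J\}$ belongs to $\mathscr F_n$, and on it \eqref{eq:minor} gives
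$$
\PP(E_n\mid\mathscr F_n)\ge\frac1m\sum_{j=1}^m\int_S\PP_i(N_Z>0)\,K^j(\xi_n,di)\ge\frac am\capa(Z).
$$
If $E_n$ occurs, then $J$ has no element larger than $n+m$. So $E_n$ occurs for at most $m+1$ indices $n\in J$. Summing over $n$, we obtain $\E\,\#J\le\Lambda/\capa(Z)$.

Let $N=\lceil2\Lambda/(\eps\capa(Z))\rceil$. If $\sigma\ge N$, then either $\#J\ge N/2$ or at least $N/2$ of the states $\xi_0,\dots,\xi_{N-1}$ lie in $A$. By Markov's inequality, $\PP(\sigma\ge N)\le3\eps$. By \eqref{eq:short}, the probability that some excursion starting before time $N$ meets $Z$, but fewer than $L$ times, is at most
$$
2\gamma N\capa(Z)\le2\gamma(1+2\Lambda/\eps)=\eps.
$$
Finally, $\PP(\xi_0\notin S)\le\eps$. Outside these three events, the first $L$ visits to $Z$ belong to a single excursion from $S$, so the chain stays in $A$ between them. Thus $(Z,A)$ is a $(5\eps,L)$-trap.
\end{proof}

\subsection{Proofs of Theorem \ref{th:trap} and Theorem \ref{th:main}(ii)}
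We first construct a proximal map that carries one unit vector almost to another, with a detour in a third direction.

\begin{lemma}\label{lm:turn}
Let $u,v,w\in H$ be orthonormal, let $V$ be their span, and let $\eta>0$. There are a convex, positively homogeneous, $1$-Lipschitz function $\psi\colon H\to[0,\infty)$ and integers $0<l<L$ with the following properties. The zero set of $\psi$ is $\R_+v+V^\perp$, the function $\varphi=\psi^2/2$ has a $1$-Lipschitz gradient, and $F=\prox_\varphi$ satisfies
$$
\inner{F^l(u)}{w}\le-\tfrac13+\eta,\qquad\norm{F^L(u)-v}\le\eta.
$$
\end{lemma}

\begin{proof}
Let $h(s)=(1+2\cos s)/3$, and consider the circle
$$
y(s)=h(s)\,u+h(s-2\pi/3)\,v+h(s+2\pi/3)\,w .
$$
We have $\inner{y(s)}{y(t)}=h(s-t)$, $y(0)=u$, $y(2\pi/3)=v$ and $\inner{y(\pi/3)}{w}=-1/3$. On $[0,2\pi/3)$,
$$
(\log h)''(s)=-\frac{4+2\cos s}{(1+2\cos s)^2}<0.
$$
As $h(0)=1$, it follows that
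\begin{equation}\label{eq:sub}
h(s+t)\le h(s)h(t)\qquad\text{for }s,t\ge0,\ s+t\le2\pi/3.
\end{equation}
Choose an even $n$ so large that $\delta=2\pi/(3n)$ satisfies $h(\delta)^n>1-\eta/2$. Put $x_j=h(\delta)^jy(j\delta)$ for $0\le j\le n$. For $1\le j\le n$, let $M_j$ be the sum of $V^\perp$ and the convex cone generated by $y(j\delta),\dots,y(n\delta)$. These are closed convex cones, and
$$
M_1\supset\dots\supset M_n=\R_+v+V^\perp.
$$
By \eqref{eq:sub}, for $j\le k\le n$,
$$
\inner{x_{j-1}-x_j}{y(k\delta)}=h(\delta)^{j-1}\big[h((k-j+1)\delta)-h(\delta)h((k-j)\delta)\big]\le0,
$$
with equality for $k=j$. Since also $x_{j-1}-x_j\in V$, we have $P_{M_j}(x_{j-1})=x_j$.

We now imitate these $n$ projections with a single proximal map. For weights $t_k\in(0,1/n]$, put
$$
\varphi_j=\frac12\sum_{k=1}^jt_k\,d(\cdot,M_k)^2,\qquad F_j=\prox_{\varphi_j},
$$
so that $F_0=\Id$ and $\nabla\varphi_j=\sum_{k\le j}t_k(\Id-P_{M_k})$. By induction on $j$, we choose $t_j$ and integers $0=n_0<n_1<\dots<n_j$ such that
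\begin{equation}\label{eq:ind}
\norm{F_j^{n_k}(u)-x_k}<\eta/2\qquad\text{for }0\le k\le j.
\end{equation}
The case $j=0$ is trivial. Assume that the choices have been made up to $j-1$. The maps $F_{j-1}$ and $F_j$ are nonexpansive and fix $0$. If $p=F_j(x)$, then $p=F_{j-1}(x-t_j(p-P_{M_j}p))$, and hence
$$
\norm{F_j(x)-F_{j-1}(x)}\le t_j\norm{p}\le t_j\norm{x}.
$$
So we can fix $t_j$ small enough that \eqref{eq:ind} holds for all $k<j$.

The segment $[x_{j-1},x_j]$ lies in $M_k$ for every $1\le k<j$, and $P_{M_j}$ sends all of it to $x_j$. Thus $\nabla\varphi_j(x)=t_j(x-x_j)$ on this segment, and $F_j(x)=(x+t_jx_j)/(1+t_j)$ there. The $F_j$-orbit of $x_{j-1}$ therefore converges to $x_j$. By nonexpansiveness and \eqref{eq:ind} for $k=j-1$, we obtain \eqref{eq:ind} for $k=j$ when $n_j$ is large. This completes the induction.

Take $\psi=(2\varphi_n)^{1/2}$, $l=n_{n/2}$ and $L=n_n$. The function $\psi$ is the Euclidean norm of the vector with entries $\sqrt{t_k}\,d(\cdot,M_k)$, which are non-negative, convex and positively homogeneous. As $\sum t_k\le1$, the functions $\psi$ and $\varphi$ have the stated properties. The two estimates follow from \eqref{eq:ind} and $\norm{x_j-y(j\delta)}<\eta/2$.
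\end{proof}

\begin{proof}[Proof of Theorem \ref{th:trap}]
We may assume that $\eps<1$. Let $(e_k)_{k\ge0}$ be orthonormal. For $k\ge1$, apply Lemma \ref{lm:turn} with
$$
(u,v,w)=(e_k,e_{k+1},e_0),\qquad\eta=\eta_k\eqdef2^{-k}/20,
$$
and denote the resulting objects by $\psi_k$, $F_k$ and $L_k$. Put $\psi_0=0$ and $F_0=\Id$. For every $k\ge0$, the function $\psi_k$ vanishes at $0$ and at each $e_j$ with $j>k$, so $F_k$ fixes these points.

\smallskip
\emph{Choice of the traps.} Let $\eps_k=2^{-k}\eps/4$ and $N_0=0$. Given $N_{k-1}$, choose an $(\eps_k/(1+N_{k-1}),L_k)$-trap $(Z_k,A_k)$. Let $\sigma_k$ and $\sigma'_k$ be the times of the first and the $L_k$-th visits to $Z_k$. They are almost surely finite by ergodicity, so we can choose $N_k>N_{k-1}$ with $\PP(\sigma'_k\ge N_k)\le\eps_k$. Let $G$ be the event that, for every $k\ge1$,
\begin{equation}\label{eq:good}
\xi_n\notin A_k\ \text{ for }n<N_{k-1},\qquad\xi_n\in A_k\ \text{ for }\sigma_k\le n\le\sigma_k',\qquad\sigma'_k<N_k.
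\end{equation}
Then $\PP(G)\ge1-3\eps/4$.

The sets $Z_k\setminus\bigcup_{j>k}A_j$, $k\ge1$, are disjoint. Define the \emph{level} $k(i)$ to be $k$ on the $k$-th of these sets and $0$ elsewhere. On $G$ we have $N_{k-1}\le\sigma_k\le\sigma'_k<N_k$, and no $A_j$ with $j>k$ is visited before time $N_k$. Hence, on $G$:
\begin{enumerate}
\item for $N_{k-1}\le n<\sigma_k$, the level of $\xi_n$ is less than $k$;
\item for $\sigma_k\le n\le\sigma'_k$, the level of $\xi_n$ is $k$ at the $L_k$ visits to $Z_k$, and is $0$ at all other times, since $\xi_n\in A_k$;
\item for $\sigma'_k<n<N_k$, the level of $\xi_n$ is at most $k$.
\end{enumerate}
As $\PP(G)>0$, each level $k\ge1$ has positive $\nu$-measure.

\smallskip
\emph{Proximal maps.} Let $f_i=F_{k(i)}$ and $x_0=e_1$. This family is admissible, and $0\in C\subset\psi_1^{-1}(0)\subset e_0^\perp$. Work on $G$, fix $k$, and let $(Y_n)_{n\ge N_{k-1}}$ be the orbit that starts from $e_k$ at time $N_{k-1}$. By (1), it rests at $e_k$ until time $\sigma_k$. By (2), it then follows the $F_k$-orbit of $e_k$ for $L_k$ steps. By (3), the remaining maps before time $N_k$ fix $e_{k+1}$. Therefore
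\begin{equation}\label{eq:block}
\min_{N_{k-1}\le n\le N_k}\inner{Y_n}{e_0}\le-\tfrac13+\eta_k,\qquad\norm{Y_{N_k}-e_{k+1}}\le2\eta_k.
\end{equation}
Since the maps are nonexpansive, $\norm{X_n-Y_n}\le\|X_{N_{k-1}}-e_k\|$ for $n\ge N_{k-1}$. Induction gives $\norm{X_{N_k}-e_{k+1}}\le2\sum_{j\le k}\eta_j<1/10$. Consequently, for every $k$,
$$
\inner{X_{N_k}}{e_0}\ge-\tfrac1{10},\qquad\min_{N_{k-1}\le n\le N_k}\inner{X_n}{e_0}\le-\tfrac13+\tfrac1{10}<-\tfrac15 .
$$
So $(X_n)$ does not converge weakly. Being bounded, it has a weak cluster point outside $e_0^\perp$, and hence outside $C$.

\smallskip
\emph{Projections.} Assume now that $\PP(\xi_0=\xi_1)=0$. The space $I$ has a refining sequence of finite partitions that separates points. So, for each $k\ge1$, there is a finite partition $\mathscr P_k$ for which $\xi_0$ and $\xi_1$ lie in the same cell with probability at most $\eps_k/N_k$. Let $G'$ be the part of $G$ on which $\xi_{n-1}$ and $\xi_n$ lie in different cells of $\mathscr P_k$, for all $k\ge1$ and $1\le n<N_k$. Then $\PP(G')\ge1-\eps$.

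Let $\mathscr P_0=\{I\}$. Index an orthonormal basis of a second Hilbert space $H'$ by the pairs $(k,P)$ with $k\ge0$ and $P\in\mathscr P_k$. For $i\in I$, let $b(i)$ be the basis vector indexed by $k(i)$ and the cell of $\mathscr P_{k(i)}$ containing $i$. In the space $H\oplus H'$, which is isometric to $H$, consider the closed convex cones
$$
C_i=\{(y,t\,b(i))\colon y\in H,\ t\ge\psi_{k(i)}(y)\}.
$$
Their projections form an admissible family. A point $(y,z)$ that belongs to a cone of level $1$ and to a cone of level $2$ has $z=0$ and $\psi_1(y)=0$. So again $C\subset e_0^\perp$, where we identify $e_j$ with $(e_j,0)$.

If $z\perp b(i)$, projecting $(x,z)$ onto $C_i$ amounts to minimizing $\norm{y-x}^2+t^2$ subject to $t\ge\psi_{k(i)}(y)$. Hence
\begin{equation}\label{eq:emul}
P_{C_i}(x,z)=\big(y,\ \psi_{k(i)}(y)\,b(i)\big),\qquad y=F_{k(i)}(x).
\end{equation}

Work on $G'$, and let $(Y_n)$ be the orbit of the projections that starts from $e_k$ at time $N_{k-1}$. By (1), it rests until time $\sigma_k$. We claim that \eqref{eq:emul} applies at every time $n\in[\sigma_k,\sigma'_k]$. This is clear for $n=\sigma_k$. Suppose that it applies at time $n-1$. If $\xi_{n-1}$ has level $0$, the second component of $Y_n$ is zero. If $\xi_{n-1}$ has level $k$, this component is a multiple of $b(\xi_{n-1})$, which is orthogonal to $b(\xi_n)$ by the definition of $G'$. This proves the claim.

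Thus the first component of $Y_n$ follows the $F_k$-orbit of $e_k$ for $L_k$ steps. Since $\psi_k$ is $1$-Lipschitz and vanishes at $e_{k+1}$, we get $\|Y_{\sigma'_k+1}-e_{k+1}\|\le2\eta_k$. By (3), the estimates \eqref{eq:block} hold again, and the proof ends as before.
\end{proof}

Theorem \ref{th:main}(ii) now follows from Proposition \ref{pr:traps} and Theorem \ref{th:trap}.

\subsection{Proofs of Theorems \ref{th:proj} and \ref{th:prox}}

\begin{proof}[Proof of Theorem \ref{th:proj}]
Deleting consecutive repetitions from $(\xi_n)$ gives a Markov chain with kernel $\hat K$ and initial law $\nu$. This operation only deletes repetitions from the orbit \eqref{eq:proj}. The measures $\nu$ and $\hat\nu$ are equivalent, so they define the same set $C^*$ and, as initial laws, the same null sets of paths. We may therefore replace $(\xi_n)$ by the stationary jump chain, for which $\PP(\xi_0=\xi_1)=0$.

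If $\hat\Phi>0$, Theorem \ref{th:main}(i) gives (b), with limit in $C^*$. If $\hat\Phi=0$, Proposition \ref{pr:traps} and the second part of Theorem \ref{th:trap} show that (b) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:prox}]
The maps $J_{\lambda T_i}$ satisfy \eqref{eq:av} with $\kappa=1$. So do the maps $\Id-\lambda\nabla\ell_i$, by the Baillon--Haddad theorem \cite[Corollary 18.17]{BC}. Their fixed points are the zeros of $T_i$ and the minimizers of $\ell_i$, respectively. Hence (a) implies (b) and (c), by Theorem \ref{th:main}(i).

If $\Phi=0$, let $f_i=\prox_{\varphi_i}$ be the family given by Theorem \ref{th:main}(ii). Then $f_i=J_{\lambda T_i}$ for $T_i=\lambda^{-1}\nabla\varphi_i$, so (b) fails. The Moreau envelope
$$
\tilde\varphi_i(x)=\min_y\Big(\varphi_i(y)+\tfrac12\norm{x-y}^2\Big)
$$
is convex and has the $1$-Lipschitz gradient $\Id-f_i$ \cite[Section 12.4]{BC}. Thus $f_i=\Id-\lambda\nabla\ell_i$ for $\ell_i=\tilde\varphi_i/\lambda$, and (c) fails as well.
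\end{proof}

\end{document}
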